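# Tuning-Free Regression at the Computational Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning-free regression methods such as path thresholding stop once the residual reveals nothing more about the coefficients. We ask whether an efficient algorithm with perfect tuning could go further. For Gaussian measurements with $n/p\to\delta$, approximate message passing (AMP) stops at an explicit error, and it needs no tuning to get there. Our main result is a polynomial-time reduction that holds for every bounded coefficient distribution, every positive noise level, and every $\delta$. It turns any estimator that improves on the limiting error by a constant into a test that detects a negative spike in a Wishart matrix below the spectral threshold. The spike has independent centered entries with known, unequal distributions. We prove that this detection problem is hard for polynomials of degree $o(p)$. If it is hard for polynomial time, then the smallest error attainable in polynomial time is that of AMP, and knowing the sparsity, the noise level, or the entire prior does not lower it.

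## 1 Introduction

Most algorithms for sparse regression must be told the sparsity or the noise level. The square-root Lasso and the scaled Lasso [2, 3] remove this requirement for one estimator. Path thresholding (PaTh), due to Vats and Baraniuk [1], removes it for any algorithm that produces a solution path. PaTh reads a noise level off the current residual and stops when no column is significantly correlated with that residual. Its guarantee needs order $k\log p$ observations for $k$ nonzero coefficients, and [1] asks whether this dependence on $k$ can be improved.

A broader question lies behind that one. When the residual correlations carry no new information, is the remaining signal out of reach? Statistically, it often is not. Over a range of sample sizes, the posterior mean is far more accurate than any known efficient estimator [7, 8]. The best known efficient estimator is Bayes-optimal AMP [4, 5]. Like PaTh, it works from the residual correlations and the residual norm, and it halts at the first fixed point it meets. It has long been conjectured that no polynomial-time algorithm does better [6, 7, 9]. For regression with $n$ proportional to $p$, the evidence we know of concerns restricted classes of methods, such as convex penalties [9] and first-order iterations [10].

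In this paper, we derive that conjecture from a hypothesis about detection. The conclusion covers all polynomial-time algorithms and gives the exact error. The hypothesis makes no reference to regression or to AMP. It says that a negative spike cannot be detected efficiently below the spectral threshold, and it extends a conjecture of Bandeira, Kunisky, and Wein [13] to spikes whose entries are not identically distributed. The reduction itself is unconditional.

Section 2 sets up the problem, and Section 3 describes a tuning-free estimator. Section 4 states the matching lower bound. Section 5 relates it to earlier work, and Section 6 concludes. The appendices contain the proofs for Section 4.

## 2 Problem Formulation

We observe $X\in\mathbb R^{n\times p}$ and
$$y=p^{-1/2}X\beta^*+w \tag{1}$$
under the following assumptions.

- **(A1)** The entries of $X$ are i.i.d. $\mathcal N(0,1)$.
- **(A2)** The entries of $w$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$.
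- **(A3)** The entries of $\beta^*$ are i.i.d. from a distribution $\pi$ that has bounded support and is not a point mass. The arrays $X,w,\beta^*$ are independent.
- **(A4)** As $p\to\infty$, we have $n/p\to\delta\in(0,\infty)$, while $\pi$ and $\sigma$ stay fixed.

The loss is $\|\widehat\beta-\beta^*\|^2/p$, which is also the excess prediction error on a new observation.

Let $B\sim\pi$, let $W$ be an independent standard Brownian motion, and put $Z_g=gB+W_g$. Thus $Z_g$ is an observation of $B$ at signal-to-noise ratio $g$. Write
$$M_g=\mathbb E[B\mid Z_g],\qquad V_g=\operatorname{Var}(B\mid Z_g),\qquad \operatorname{mmse}(g)=\mathbb E V_g,$$
and define
$$F(g)=\frac{\delta}{\sigma^2+\operatorname{mmse}(g)},\qquad \gamma_*=\inf\{g>0:F(g)<g\},\qquad \mathcal E_*=\operatorname{mmse}(\gamma_*). \tag{2}$$
Our goal is to identify $\mathcal E_*$ as the smallest loss attainable in polynomial time.

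Algorithms may be randomized. We charge unit cost for real arithmetic, for Gaussian sampling, and for evaluating the scalar functions attached to a fixed prior, such as its posterior mean.

## 3 A Tuning-Free Estimator

### 3.1 Motivating Example

Let $B=\phi^{-1/2}$ with probability $\phi$ and $B=0$ otherwise, so that about $k=\phi p$ coefficients are nonzero. For small $\phi$, the posterior mean becomes accurate once $n$ exceeds about $2k\log(p/k)/\log(1+\sigma^{-2})$. AMP becomes accurate only once $n$ exceeds about $2(1+\sigma^2)k\log(p/k)$ [18].

When $\sigma$ is small, these two sample sizes differ by a large factor. Between them, AMP stops with almost all of the signal still in the residual, although the data nearly determine that signal. Only a computational lower bound can justify stopping there.

### 3.2 Overview of the Estimator

Algorithm 1 is AMP with the prior estimated from the first iterate. As in PaTh, the noise level is estimated from the residual.

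> **Algorithm 1: Tuning-free AMP**
>
> *Inputs:* $y$ and $X$. Set $\widehat\beta^0=0$ and $r^0=y$. For $t=0,1,2,\dots$:
>
> 1. Set $x^t=\widehat\beta^t+(\sqrt p/n)X^Tr^t$ and $\widehat\tau_t^2=p\|r^t\|^2/n^2$.
> 2. If $t=0$, find a distribution $\widehat\pi$ on $p^{-1}\mathbb Z\cap[-J,J]$ such that $\widehat\pi*\mathcal N(0,\widehat\tau_0^2)$ is within $p^{-1/4}$ of the empirical law of $x^0$ in Kolmogorov distance. Use the smallest feasible integer $J\le p$, and return $0$ if there is none.
> 3. Set $\widehat\beta^{t+1}_j=\widehat\eta_t(x^t_j)$, where $\widehat\eta_t$ is the posterior mean for the prior $\widehat\pi$ and the noise $\mathcal N(0,\widehat\tau_t^2)$.
> 4. Set $r^{t+1}=y-p^{-1/2}X\widehat\beta^{t+1}+n^{-1}\sum_j\widehat\eta_t'(x_j^t)\,r^t$.

For each $J$, Line 2 is a linear feasibility problem. Data-driven versions of AMP are known [24, 25], and so are consistent estimators of the prior [26]. The next proposition combines these ideas, and we include it for completeness.

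**Proposition 3.1.** *Assume (A1)–(A4). Let $\gamma_1=\delta/(\sigma^2+\mathbb EB^2)$ and $\gamma_{t+1}=F(\gamma_t)$. For each fixed $t\ge1$,*
$$\|\widehat\beta^t-\beta^*\|^2/p\to\operatorname{mmse}(\gamma_t)\quad\text{in probability}.$$
*These limits decrease in $t$. For all but countably many $\delta$, they converge to $\mathcal E_*$.*

*Proof.* Let $v=\sigma^2+\|\beta^*\|^2/p$. Given $(\beta^*,y)$, the vector $x^0$ is Gaussian with mean $\|y\|^2\beta^*/(nv)$ and covariance $\widehat\tau_0^2(I-\beta^*\beta^{*T}/(pv))$. Hence
$$x^0=(1+O_P(p^{-1/2}))\beta^*+\widehat\tau_0\xi,$$
where $\xi\sim\mathcal N(0,I)$ is independent of $(\beta^*,y)$. Apply the Vapnik–Chervonenkis bound for half-planes to the pairs $(\beta_j^*,\xi_j)$. It shows that, with probability tending to one, the rounding of $\pi$ to the grid is feasible in Line 2. So $J$ stays bounded. By compactness and the injectivity of Gaussian convolution, $\widehat\pi\to\pi$ weakly in probability.

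Now consider the oracle iteration, in which $\widehat\eta_t$ is replaced by the posterior mean $\eta_t$ for the prior $\pi$ and the variance $\tau_t^2=1/\gamma_{t+1}$. State evolution [5, Theorem 1 and Lemma 1] gives two facts about it. The empirical law of $(\beta_j^*,x_j^t)$ converges, with second moments, to that of $(B,B+\tau_tW_1)$. Also, $p\|r^t\|^2/n^2\to\tau_t^2$.

If $\widehat\tau_t\to\tau_t$, then $\widehat\eta_t$ and $\widehat\eta_t'$ are uniformly bounded and Lipschitz, and they converge locally uniformly to $\eta_t$ and $\eta_t'$. Since $\|X\|_{\rm op}=O_P(\sqrt p)$, induction on $t$ shows that the two iterations differ by $o_P(\sqrt p)$. This proves the first claim.

The sequence $\gamma_t$ increases to the smallest fixed point $\gamma_\infty(\delta)$ of $F$. For $\delta'>\delta$ we have $\gamma_\infty(\delta)\le\gamma_*(\delta)\le\gamma_\infty(\delta')$. Hence $\gamma_\infty=\gamma_*$ wherever the monotone function $\gamma_\infty$ is continuous. ∎

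## 4 Optimality Among Polynomial-Time Algorithms

We first describe the detection problem. Fix $\alpha,s>0$ and a pair of real random variables $(L,U)$, where $U$ is bounded, not identically zero, and satisfies $\mathbb E[U\mid L]=0$. Let $(z_j,u_j)$, $j\le p$, be independent copies of $(L,U)$. We call $z$ the *labels* and $u$ the *spike*.

We observe $z$ and a matrix $G$ with $N=\lfloor\alpha p\rfloor$ rows. Given $(z,u)$, the rows are i.i.d. with law
$$H_0:\ \mathcal N(0,I_p)\qquad\text{or}\qquad H_1:\ \mathcal N\Big(0,\ I_p-\frac{uu^T}{\|u\|^2+ps^2}\Big). \tag{3}$$
With $V=\mathbb E[U^2\mid L]$, put
$$\Lambda=\frac{\alpha\,\mathbb EV^2}{(s^2+\mathbb EV)^2}. \tag{4}$$
If the label is constant, (3) is the negatively spiked Wishart model of [13], up to the normalization of the spike. In that case $\Lambda=1$ is the classical threshold for an outlying eigenvalue. We call $\Lambda=1$ the spectral threshold in general.

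Let $\mathsf{Alg}(y,X)$ be an arbitrary estimator, which may depend on $\pi$ and $\sigma$. Our main result is the following.

**Theorem 4.1.** *Assume (A1)–(A4) and fix $\epsilon>0$. There are a problem (3) with $\Lambda<1$ and a constant $C$ with the following property. Any estimator $\mathsf{Alg}$ can be turned into a test that calls it at most $p^C$ times, otherwise runs in polynomial time, and satisfies*
$$\begin{aligned}\mathbb P_{H_0}(\text{reject})&\le e^{-p/C}\quad\text{for large }p,\\ \mathbb P_{H_1}(\text{reject})&\ge\mathbb P\big(\|\mathsf{Alg}(y,X)-\beta^*\|^2\le p(\mathcal E_*-\epsilon)\big)-o(1).\end{aligned}\tag{5}$$

The proof is in Appendix A, and its idea is as follows. In a suitable basis, each AMP iteration exposes one row of $X$, and that row is a Gaussian observation of $\beta^*$. The unexposed rows have a negative spike along the current error. The reduction runs this picture backwards. It splits the labels into $O(\log p)$ Gaussian observations, uses them as the exposed rows, and takes the other rows from $G$.

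The result is within squared Euclidean distance $O(\log p)$ of a true regression instance. Polynomially many random perturbations suffice to repair an error of that size. Finally, $\Lambda$ equals the slope of the state evolution map at its first fixed point, which is why it can be taken below one.

To obtain a lower bound, we make the following hypothesis.

- **(A5)** If $\Lambda<1$, then every polynomial-time test for (3) with $\mathbb P_{H_0}(\text{reject})\to0$ also has $\mathbb P_{H_1}(\text{reject})\to0$.

**Corollary 4.2.** *Under (A1)–(A5), every polynomial-time estimator satisfies*
$$\liminf_{p\to\infty}\ \mathbb E\|\widehat\beta-\beta^*\|^2/p\ \ge\ \mathcal E_*.$$

Indeed, (A5) forces the last probability in (5) to vanish for every $\epsilon>0$. By Proposition 3.1, Algorithm 1 approaches this bound for all but countably many $\delta$ without knowing $\pi$ or $\sigma$.

Hypothesis (A5) has the same kind of support as the conjecture in [13]. We prove the following in Appendix B.

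**Proposition 4.3.** *Let $\Lambda<1$ and $D=o(p)$. There is a constant $C$ such that $|\mathbb E_{H_1}f|\le C(\mathbb E_{H_0}f^2)^{1/2}$ for every $f(z,G)$ that is a polynomial of degree at most $D$ in $G$, with arbitrary dependence on $z$.*

**Remark 4.1** (Status of the hypothesis). Hypothesis (A5) is unproved, and it strengthens the conjecture of [13] in two ways. First, it allows labels, which our proof needs. Second, it excludes tests whose power stays bounded away from zero, as in [22, 23]. If one excludes only tests for which both errors vanish, Theorem 4.1 still rules out estimators that beat $\mathcal E_*$ by a constant with probability tending to one.

**Remark 4.2** (Scaling of $n$). In the example of Section 3.1, fix $\eta\in(0,1)$ and let $\delta\le2(1-\eta)(1+\sigma^2)\phi\log(1/\phi)$. At $g=(2-\eta)\phi\log(1/\phi)$, the posterior odds of a nonzero coefficient, given that it is nonzero, are $\phi^{\eta/2+o_P(1)}$ as $\phi\to0$. Hence $\operatorname{mmse}(g)\to1$, so $F(g)<g$ and $\mathcal E_*\to1$. Thus, under (A5), a term of order $k\log(p/k)$ cannot be removed from the sample size of any efficient method when $k/p$ is a small constant.

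**Remark 4.3** (Support recovery). Suppose that $B\in\{0,b\}$. Under (A5), every polynomial-time estimate of the support misclassifies at least a fraction $P_e(\gamma_*)-o_P(1)$ of the variables. Here $P_e(g)$ is the Bayes error for guessing $B$ from $Z_g$. The proof is at the end of Appendix A.

**Remark 4.4** (Running time and noise). The overhead in Theorem 4.1 is polynomial, so exponential hardness of (3) would transfer to regression as well. Some noise is necessary, because lattice reduction beats AMP for discrete priors when $\sigma=0$ [27].

## 5 Connections to Earlier Lower Bounds

For regression, Celentano and Montanari [9] show that convex penalties cannot beat AMP. Celentano, Montanari, and Wu [10] show the same for first-order methods with a bounded number of iterations. For the spiked Wigner model, AMP is optimal among polynomials of constant degree [11] and, under a stability condition, among polynomials of sublinear degree [12]. For sublinear sparsity, [17] proves low-degree lower bounds for a detection version of regression. These results are unconditional, but each concerns a restricted class of algorithms. Corollary 4.2 is conditional and covers all efficient algorithms.

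Reductions from negatively spiked models to regression problems appear in [14, 15, 16]. They give polynomial gaps in sample size for correlated designs, corrupted data, or mixtures. Theorem 4.1 concerns the standard isotropic model and determines the error exactly. The papers [22, 23] deduce hardness of recovery from hardness of detection, and our final hold-out test follows that line of work. In model (1), however, detection and partial recovery are both easy. The task here is to isolate the part of the signal that remains hard.

Our proof borrows several ideas. Lemma A.2 is a form of Bolthausen's conditioning argument [19, 5], and Lu [20] uses the same principle to sample random matrices lazily. Huang [21] compares a perceptron model with one in which a fixed point has been planted, up to a factor $e^{o(p)}$. What we add is an efficient construction whose error costs only a polynomial factor.

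## 6 Conclusions

We have shown that improving on the error $\mathcal E_*$ in Gaussian linear regression is at least as hard as detecting a labeled negative spike below the spectral threshold. If that task is hard, a method that reads its parameters from the data and stops at the first fixed point loses nothing to any efficient, perfectly tuned competitor.

Two questions remain. The first is whether (A5) follows from its unlabeled special case. The second is whether the reduction extends to the correlated designs considered in [1].

## Appendix A: Proof of Theorem 4.1

Write $\beta=\beta^*$. Constants $C$ may depend on $\pi,\sigma,\delta,\epsilon$, and "w.h.p." means with probability $1-o(1)$. For a nonzero vector $a$, let $\Pi[a]=aa^T/\|a\|^2$. Shifting $y$ by a known multiple of $X\mathbf 1$, we may assume that $\mathbb EB=0$ and $|B|\le K$.

We use the standard filtering equation [28]: in the filtration of $Z$, the process $M_g$ is the conditional mean of $B$, and $dM_g=V_g\,d\widetilde W_g$ for a Brownian motion $\widetilde W$. Here $0<V_g\le K^2$. By Itô's isometry and the Burkholder–Davis–Gundy inequality, $\operatorname{mmse}$ is continuously differentiable and
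$$\operatorname{mmse}'(g)=-\mathbb EV_g^2<0,\qquad \mathbb E(M_g-M_{g'})^4\le C(g-g')^2. \tag{6}$$

**Choosing the detection problem.** By (2), there is a $g^\circ$ with $F(g^\circ)<g^\circ$ and $\operatorname{mmse}(g^\circ)>\mathcal E_*-\epsilon/4$. For small $\kappa>0$, define $s>0$ by
$$\sigma^2=\kappa^2\,\mathbb EB^2+(1+\kappa^2)(s^2+\kappa^2), \tag{7}$$
and put $H(g)=g\,(s^2+\operatorname{mmse}(g))$. Fix $\kappa$ so small that $H(g^\circ)>\delta$, and so small that (7) still has a positive solution when $\mathbb EB^2$ is replaced by $K^2$.

By Sard's theorem, $H$ has a regular value $\alpha\in(\delta,H(g^\circ))$. Let $\gamma$ be the smallest solution of $H(\gamma)=\alpha$. Since $H(0)=0$, we have $0<\gamma<g^\circ$ and $H'(\gamma)>0$. Take
$$L=Z_\gamma,\qquad U=B-M_\gamma .$$
By (4) and (6), $H'(\gamma)=(s^2+\operatorname{mmse}(\gamma))(1-\Lambda)$. Hence $0<\Lambda<1$.

In this problem the spike is $u=\beta-m$. The vector $\beta$ has i.i.d. entries from $\pi$, and $m=\mathbb E[\beta\mid z]$ can be computed from the labels.

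**Choosing a schedule.** Set
$$g_0=0,\qquad v_t=s^2+\operatorname{mmse}(g_t),\qquad g_{t+1}=\alpha/v_t,\qquad \omega_t=(v_{t-1}-v_t)^{1/2}.$$
The map $g\mapsto\alpha/(s^2+\operatorname{mmse}(g))$ is strictly increasing, lies above the diagonal on $[0,\gamma)$, and has derivative $\Lambda$ at its fixed point $\gamma$. Therefore $g_t$ increases strictly to $\gamma$, and $(\gamma-g_{t+1})/(\gamma-g_t)\to\Lambda$. By (6), $\omega_t^2\asymp g_t-g_{t-1}$, so $\omega_t$ decays geometrically.

Let $T$ be the first index with $\gamma-g_T\le1/p$. Then $T\asymp\log p$. Put $\nu=n/(\alpha p)$, which is less than one for large $p$.

> **Algorithm 2: From a spiked sample to a regression instance**
>
> *Inputs:* the labels $z$ and the first $n$ rows of $G$.
>
> 1. For each $j$, draw a Brownian bridge on $[0,\gamma]$ from $0$ to $z_j$. For $t\le T+1$, let $z^t\in\mathbb R^p$ collect the values at time $g_t$. Define $m_t\in\mathbb R^p$ by $m_{t,j}=\mathbb E[B\mid Z_{g_t}=z_j^t]$.
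> 2. Apply Gram–Schmidt to $m_1-m_0,\dots,m_T-m_{T-1}$ to obtain $f_1,\dots,f_T$. If a step degenerates, extend the orthonormal system by a fixed rule. Let $\Pi_t$ project onto the span of $f_1,\dots,f_t$, and let $\Pi_t^\perp=I-\Pi_t$.
> 3. For $1\le t\le T+1$, draw $\zeta_t\sim\mathcal N(0,I_p)$ and set
> $$h_t=\sqrt{\frac{\nu}{g_t-g_{t-1}}}\,(z^t-z^{t-1})+\sqrt{1-\nu}\,\zeta_t .$$
> 4. Form $\widehat A\in\mathbb R^{n\times p}$ with first row $\widehat A_1=h_1$ and remaining rows
> $$\widehat A_{t+1}=\Pi_t^\perp h_{t+1}-\sqrt{nv_t/v_{t-1}}\,f_t\quad(1\le t\le T),\qquad \widehat A_i=\Pi_T^\perp G_i\quad(i>T+1).$$
> 5. Draw a Haar orthogonal $n\times n$ matrix $O$. Return $\widehat X=O\widehat A$ and $\widehat y=\sqrt{nv_0}\,Oe_1$.

**Proposition A.1.** *Under $H_1$, the output can be coupled with a matrix $[X,w_0]\in\mathbb R^{n\times(p+1)}$ that has i.i.d. $\mathcal N(0,1)$ entries and is independent of $\beta$, in such a way that $y_0=p^{-1/2}X\beta+sw_0$ satisfies*
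$$\|X-\widehat X\|_F^2+\|y_0-\widehat y\|^2\le C\log p\quad\text{w.h.p.} \tag{8}$$

We prove this in the next four steps and then complete the proof of the theorem.

**Generating a Gaussian matrix adaptively.**

**Lemma A.2.** *Let $\mathcal G_0\subseteq\dots\subseteq\mathcal G_\ell$ be $\sigma$-fields, with $\ell<\min(n,d)$. Assume the following.*

- *The vectors $q_1,\dots,q_\ell\in\mathbb R^d$ are orthonormal, and $q_t$ is $\mathcal G_{t-1}$-measurable.*
- *For $t\le\ell$, the pair $(\chi_t,\xi_t)$ is $\mathcal G_t$-measurable and independent of $\mathcal G_{t-1}$. Its components are independent, $\xi_t\sim\mathcal N(0,I_d)$, and $\chi_t$ has the chi distribution with $n-t+1$ degrees of freedom.*
- *The vectors $\xi_{\ell+1},\dots,\xi_n$ are i.i.d. $\mathcal N(0,I_d)$ and independent of $\mathcal G_\ell$.*

*Let $Q_t$ project onto the orthogonal complement of $q_1,\dots,q_t$. Let $A$ have rows $\chi_tq_t+Q_t\xi_t$ for $t\le\ell$ and $Q_\ell\xi_i$ for $i>\ell$. If $O$ is an independent Haar orthogonal matrix, then $OA$ has i.i.d. $\mathcal N(0,1)$ entries and is independent of $\mathcal G_0$.*

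*Proof.* We use induction on $\ell$, the case $\ell=0$ being immediate. Given $\mathcal G_1$, rows $2,\dots,n$ lie in $q_1^\perp$ and satisfy the hypotheses in that space with $(n-1,d-1,\ell-1)$.

The law of $O$ is unchanged by right multiplication with $\operatorname{diag}(1,O')$ for an independent Haar matrix $O'$. By induction, we may therefore replace rows $2,\dots,n$ by i.i.d. standard Gaussian vectors in $q_1^\perp$, conditionally on $\mathcal G_1$. Then $A=\chi_1e_1q_1^T+\Xi Q_1$, where $\Xi$ is a standard Gaussian matrix independent of $(\mathcal G_0,\chi_1)$. So
$$OA=(\chi_1Oe_1)\,q_1^T+(O\Xi)\,Q_1 .$$
Given $\mathcal G_0$, the vector $\chi_1Oe_1$ and the matrix $O\Xi$ are independent and standard Gaussian. This proves the lemma. ∎

**Constructing the exact instance.** Given $Z_\gamma$, the path $(Z_g)_{g\le\gamma}$ is a Brownian bridge whatever the value of $B$. Hence the vectors in Line 1 satisfy $z^t=g_t\beta+W_{g_t}$, where $W$ is now a $p$-dimensional Brownian motion independent of $\beta$. It follows that $h_t=a_t\beta+\xi_t$, with
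$$a_1=\sqrt{\frac{n}{pv_0}},\qquad a_{t+1}=\sqrt{\nu(g_{t+1}-g_t)}=\sqrt{\frac np}\,\frac{\omega_t}{\sqrt{v_tv_{t-1}}}. \tag{9}$$
Here $\xi_t\sim\mathcal N(0,I_p)$ is independent of $\beta$ and of the earlier $z^{t'}$ and $\xi_{t'}$.

Append an independent $\mathcal N(0,1)$ coordinate to each $\xi_t$, and draw independent variables $\chi_t$ as in Lemma A.2. Let $\mathcal G_t$ be generated by $\beta$ and by $(z^{t'},\xi_{t'},\chi_{t'})$ for $1\le t'\le t$.

We now work in $\mathbb R^{p+1}$, extending each $f_t$ by a zero. Define
$$\theta_0=(\beta,s\sqrt p),\qquad \theta_t=\Pi_t^\perp\theta_0,\qquad \rho_t=\|\theta_t\|,\qquad c_t=\langle f_t,\theta_0\rangle .$$
Then $\theta_{t-1}=\theta_t+c_tf_t$, and $s^2p\le\rho_t^2\le(s^2+K^2)p$. Put
$$q_1=\frac{\theta_0}{\rho_0},\qquad q_{t+1}=\frac{c_t}{\rho_{t-1}}\,\frac{\theta_t}{\rho_t}-\frac{\rho_t}{\rho_{t-1}}\,f_t\quad(1\le t\le T). \tag{10}$$
The vector $q_{t+1}$ has norm one, is $\mathcal G_t$-measurable, and is orthogonal to $\theta_{t-1},f_1,\dots,f_{t-1}$. By induction, $q_1,\dots,q_{t+1}$ form an orthonormal basis of the span of $\theta_0,f_1,\dots,f_t$. In particular,
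$$Q_{t+1}=\Pi_t^\perp-\Pi[\theta_t].$$

Let $\vartheta=(u,s\sqrt p)$. For $i>T+1$, the law (3) lets us realize $G_i$ as the first $p$ coordinates of $(I-\Pi[\vartheta])\xi_i$. These $\xi_i$ are i.i.d. $\mathcal N(0,I_{p+1})$ and independent of everything above.

Apply Lemma A.2 with $\ell=T+1$ and the matrix $O$ from Line 5, and set $[X,w_0]=OA$. This matrix has the required law and is independent of $\beta$. Every row of $A$ except the first is orthogonal to $\theta_0$, so
$$y_0=p^{-1/2}OA\theta_0=p^{-1/2}\chi_1\rho_0\,Oe_1. \tag{11}$$

**Controlling the inner products.** Let $\widetilde u=\beta-m_T$. We claim that, w.h.p.,
$$\|\Pi_T\widetilde u\|^2\le CT,\qquad \sum_{t\le T}(c_t-\sqrt p\,\omega_t)^2\le CT,\qquad \max_{t\le T}\Big|\frac{\rho_t}{\sqrt{pv_t}}-1\Big|\le C\sqrt{\frac Tp}. \tag{12}$$

Let $D_t=(m_t-m_{t-1})/\omega_t$, and let $D$ be the $p\times T$ matrix with these columns. Its rows are i.i.d. They have identity covariance because martingale increments are orthogonal, and their entries have bounded fourth moments by (6). So each entry of $E=D^TD/p-I$ has second moment at most $C/p$. Hence $\|E\|_{\rm op}\le1/2$ w.h.p., and we work on this event.

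For the first bound, let $Y_j$ be $\widetilde u_j$ times the $j$th row of $D$. These vectors are i.i.d. They are centered, because $\widetilde u_j$ has conditional mean zero given $z_j^1,\dots,z_j^T$. Since $|\widetilde u_j|\le2K$, their covariance satisfies $\Sigma\preceq4K^2I$, and $\mathbb E\|Y_1\|^4\le CT^2$. Thus $\|D^T\widetilde u\|^2/p$ has mean at most $4K^2T$ and variance at most
$$2\operatorname{tr}\Sigma^2+\mathbb E\|Y_1\|^4/p=O(T).$$
The first bound now follows from Chebyshev's inequality and $\|\Pi_T\widetilde u\|^2\le2\|D^T\widetilde u\|^2/p$.

For the second bound, we have $\|\Pi_{t-1}D_t\|^2\le2p\sum_{t'<t}E_{t't}^2$ and $\big|\|D_t\|-\sqrt p\big|\le\sqrt p\,|E_{tt}|$. Therefore
$$\|D_t-\sqrt pf_t\|\le2\|\Pi_{t-1}D_t\|+\big|\|D_t\|-\sqrt p\big|\le3\Big(p\sum_{t'\le t}E_{t't}^2\Big)^{1/2}.$$
The right side has expectation at most $C\sqrt t$. Since $\beta=\sum_t\omega_tD_t+\widetilde u$,
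$$\sum_{t\le T}(c_t-\sqrt p\,\omega_t)f_t=\sum_{t\le T}\omega_t(D_t-\sqrt pf_t)+\Pi_T\widetilde u .$$
The sum on the right has norm $O_P(1)$, because $\sum_t\omega_t\sqrt t<\infty$. This proves the second bound.

For the third bound, write
$$\rho_t^2-pv_t=(\|\beta\|^2-p\,\mathbb EB^2)-\sum_{t'\le t}(c_{t'}^2-p\,\omega_{t'}^2).$$
The first term is $O_P(\sqrt p)$. By the second bound and Cauchy–Schwarz, the sum is at most $C\sqrt{pT}$ in absolute value for every $t$. This proves (12).

**Comparing the two instances.** We start with the first $T+1$ rows. Define
$$\bar q_1=\frac{\theta_0}{\sqrt{pv_0}},\qquad \bar q_{t+1}=\frac{\omega_t}{\sqrt{v_{t-1}}}\,\frac{\theta_t}{\sqrt{pv_t}}-\sqrt{\frac{v_t}{v_{t-1}}}\,f_t .$$
By (9), for $0\le t\le T$, the row $\widehat A_{t+1}$ consists of the first $p$ coordinates of $\sqrt n\,\bar q_{t+1}+\Pi_t^\perp\xi_{t+1}$. Its distance from the first $p$ coordinates of $A_{t+1}$ is therefore at most
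$$|\chi_{t+1}-\sqrt n|+\|\Pi[\theta_t]\xi_{t+1}\|+\sqrt n\,\|q_{t+1}-\bar q_{t+1}\|. \tag{13}$$
The first terms are independent over $t$ and have bounded fourth moments. The squares of the second terms sum to a $\chi^2_{T+1}$ variable, since $\theta_t$ is $\mathcal G_t$-measurable. So both sums of squares are at most $CT$ w.h.p.

For the third term, note that
$$\frac{\rho_t}{\rho_{t-1}}=\sqrt{1-\frac{c_t^2}{\rho_{t-1}^2}},\qquad \sqrt{\frac{v_t}{v_{t-1}}}=\sqrt{1-\frac{\omega_t^2}{v_{t-1}}},$$
and that both quantities are at least $s/\sqrt{s^2+K^2}$. The square root is Lipschitz in this range. Comparing (10) with $\bar q_{t+1}$ and using (12), we get $\sqrt n\|q_1-\bar q_1\|\le C\sqrt T$ and
$$\sqrt n\,\|q_{t+1}-\bar q_{t+1}\|\le C\big(|c_t-\sqrt p\,\omega_t|+\omega_t\sqrt T\big)\qquad(t\ge1).$$
The squares again sum to at most $CT$. So the first $T+1$ rows contribute at most $CT$ to (8).

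For $i>T+1$, the difference between the rows is given by the first $p$ coordinates of $\Pi_T^\perp(\Pi[\theta_T]-\Pi[\vartheta])\xi_i$. Since $m_T$ lies in the range of $\Pi_T$,
$$\theta_T-\vartheta=(m-m_T-\Pi_T\widetilde u,\ 0).$$
By (6), $\mathbb E\|m-m_T\|^2\le Cp(\gamma-g_T)\le C$. Together with (12), this gives, w.h.p.,
$$\|\Pi[\theta_T]-\Pi[\vartheta]\|_F^2\le\frac{2\|\theta_T-\vartheta\|^2}{\|\vartheta\|^2}\le\frac{CT}p .$$
The matrix with rows $\xi_i$ has squared operator norm at most $Cp$ w.h.p. So these rows also contribute at most $CT$.

Finally, (11) gives $\|y_0-\widehat y\|=|\chi_1\rho_0/\sqrt p-\sqrt{nv_0}|=O_P(1)$. Since $O$ preserves norms and $T\asymp\log p$, Proposition A.1 follows. ∎

**Repairing the error.** With a fresh standard Gaussian vector $\xi$ and matrix $\Xi$, define
$$\mathcal S(y,X)=\Big(\sqrt{1+\kappa^2}\,(y+\kappa\xi),\ \frac{X+\kappa\Xi}{\sqrt{1+\kappa^2}}\Big).$$
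Let $s_\beta>0$ solve (7) with $\|\beta\|^2/p$ in place of $\mathbb EB^2$, and put $y_1=p^{-1/2}X\beta+s_\beta w_0$. Since $s_\beta-s=O_P(p^{-1/2})$, the bound (8) also holds with $y_1$ in place of $y_0$.

Let $(y',X')=\mathcal S(y_1,X)$. We can write $\sqrt{1+\kappa^2}\,X=X'+\kappa\Xi'$, where $X'$ and $\Xi'$ are independent standard Gaussian matrices. Hence
$$y'=p^{-1/2}X'\beta+\Big[\kappa p^{-1/2}\Xi'\beta+\sqrt{1+\kappa^2}\,(s_\beta w_0+\kappa\xi)\Big].$$
Given $(\beta,X')$, the bracket is $\mathcal N(0,\sigma^2I)$ by the choice of $s_\beta$. So $(y',X',\beta)$ follows model (1) exactly.

Call an output $\widehat\beta$ *good* if $\|\widehat\beta-\beta\|^2\le p(\mathcal E_*-\epsilon)$. Condition on everything except the randomness of $\mathcal S$ and $\mathsf{Alg}$. Let $a$ and $\widehat a$ be the conditional probabilities of a good output on $\mathcal S(y_1,X)$ and on $\mathcal S(\widehat y,\widehat X)$, respectively.

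For two Gaussian laws with covariance $\kappa^2I$ and means at distance $\Delta$, the likelihood ratio has second moment $e^{\Delta^2/\kappa^2}$. So Cauchy–Schwarz and (8) give $a^2\le p^{C_1}\widehat a$ w.h.p., for an integer constant $C_1$. Also, $\mathbb P(a\ge1/p)\ge\mathbb Ea-1/p$, and $\mathbb Ea$ is the probability on the right of (5).

Now run $\mathsf{Alg}$ on $p^{C_1+3}$ independent copies of $\mathcal S(\widehat y,\widehat X)$. Whenever $\widehat a\ge p^{-C_1-2}$, all runs fail with conditional probability at most $e^{-p}$. Hence, under $H_1$, some output is good with probability at least $\mathbb Ea-o(1)$.

**Building the test.** Rows $n+1,\dots,N$ of $G$ have not been used, and $N-n\sim(\alpha-\delta)p$. Let $c_0=\epsilon/(16K^2+4s^2)$. For each output $\widehat\beta\ne m$, let $d$ be the unit vector along $\widehat\beta-m$. Reject $H_0$ if, for at least one such $d$,
$$\frac1{N-n}\sum_{i>n}\langle G_i,d\rangle^2\le1-c_0 .$$

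Under $H_0$, each statistic is a normalized $\chi^2_{N-n}$ variable. It falls below $1-c_0$ with probability at most $e^{-(N-n)c_0^2/4}$. A union bound over the outputs gives the first line of (5).

Under $H_1$, we have $\|u\|^2\ge p(\mathcal E_*-\epsilon/2)$ w.h.p., because $\mathbb EU^2=\operatorname{mmse}(\gamma)\ge\operatorname{mmse}(g^\circ)$. For a good output, $u-(\widehat\beta-m)=\beta-\widehat\beta$. Hence $\widehat\beta\neq m$ and
$$\langle u,d\rangle^2\ge\|u\|^2-\|\beta-\widehat\beta\|^2\ge\epsilon p/2 .$$
Given $(z,u)$, the unused rows are independent of the outputs. By (3) and $\|u\|^2\le4K^2p$, each $\langle G_i,d\rangle$ then has variance at most $1-2c_0$. So the test rejects w.h.p. whenever some output is good. This gives the second line of (5) and proves Theorem 4.1. ∎

**Proof of Remark 4.3.** Since $P_e$ is continuous and decreasing, we may choose $g^\circ$ so that $P_e(\gamma)>P_e(\gamma_*)-\epsilon/4$. Take $b>0$ without loss of generality, and use the uncentered vectors $\beta$ and $m$. An estimated support with indicator vector $\iota$ misclassifies
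$$\sum_j\Big[\frac{\beta_j}b+\iota_j\Big(1-\frac{2m_j}b\Big)\Big]-\frac2b\langle\iota,u\rangle$$
variables. By the law of large numbers, the minimum of the sum over all $\iota$ is $p(P_e(\gamma)+o_P(1))$. An error fraction below $P_e(\gamma_*)-\epsilon$ therefore forces $\langle\iota,u\rangle\ge b\epsilon p/4$ w.h.p. Since $\|\iota\|^2\le p$, the same reduction applies with $d=\iota/\|\iota\|$ and a suitable constant $c_0$. ∎

## Appendix B: Proof of Proposition 4.3

We follow the calculation in [13]. Let $u$ and $u'$ be conditionally independent spikes given $z$, and put
$$S=\langle u,u'\rangle,\qquad R^2=\frac{S^2}{(\|u\|^2+ps^2)(\|u'\|^2+ps^2)}<1 .$$
Under $H_0$, the likelihood ratios for the spikes $u$ and $u'$ have inner product $(1-R^2)^{-N/2}$. Their projections onto degree at most $D$ have inner product $\varphi(R^2)$, where $\varphi$ is the Taylor polynomial of $(1-x)^{-N/2}$ of order $\lfloor D/2\rfloor$ [13]. By Cauchy–Schwarz, it suffices to show that $\mathbb E\varphi(R^2)=O(1)$.

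The variable $S$ is a sum of $p$ i.i.d. bounded centered terms, each with variance $\mathbb EV^2$. Fix a small $\eta>0$, and consider the event on which $|S|\le\eta p$ and both $\|u\|^2$ and $\|u'\|^2$ are at least $p(\mathbb EV-\eta)$. Its complement has probability $e^{-\Omega(p)}$. Since $\varphi(R^2)\le\binom{N+D}D=e^{o(p)}$, the complement contributes $o(1)$.

On the event itself,
$$\varphi(R^2)\le(1-R^2)^{-N/2}\le\exp\Big\{(\Lambda+O(\eta))\frac{S^2}{2p\,\mathbb EV^2}\Big\}.$$
For $0\le x\le\eta p$, Bernstein's inequality gives
$$\mathbb P(|S|\ge x)\le2\exp\Big\{-(1-O(\eta))\frac{x^2}{2p\,\mathbb EV^2}\Big\}.$$
Because $\Lambda<1$, integrating this tail gives a bound independent of $p$ once $\eta$ is small enough. ∎
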